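\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\C}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the existence of $C^{1,1}_{loc}$ optimal pairs for a Lorentzian cost along displacement interpolations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For a Lorentzian analogue of the quadratic cost on a globally hyperbolic spacetime, Metsch proved that an optimal dual pair for the endpoints of a timelike displacement interpolation gives rise to a $C^{1,1}_{loc}$ optimal pair for any two intermediate measures. We give a short proof of this theorem. It consists of one compactness argument and one convex envelope, and it uses neither the Hamiltonian flow nor a Lorentzian Lasry--Lions regularization.
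\end{abstract}

\section{Introduction}

Throughout, $(M,g)$ is a globally hyperbolic spacetime carrying an auxiliary complete Riemannian metric $h$. We write $\C_x\subseteq T_xM$ for the closed cone of future-directed causal vectors, $|v|_g:=\sqrt{|g(v,v)|}$, and $d$ for the Lorentzian distance. The causal and chronological relations are $J^+=\{(x,y)\mid x\leq y\}$ and $I^+=\{(x,y)\mid x\ll y\}$. We fix a smooth function $\tau:M\to\R$ with
\begin{align}
d_x\tau(v)\geq \max\{|v|_h,2|v|_g\}\quad\text{for } v\in\C_x; \label{growth}
\end{align}
see \cite{BernardSuhr} for its existence. The Lagrangian $L$ is given by $L(x,v):=(d_x\tau(v)-|v|_g)^2$ for $v\in\C_x$, and by $+\infty$ otherwise. Its minimal action in time $t>0$ is
\begin{align*}
c_t(x,y):=\begin{cases}\rho(x,y)^2/t, & x\leq y,\\ +\infty, & \text{otherwise,}\end{cases}
\qquad \rho(x,y):=\tau(y)-\tau(x)-d(x,y),
\end{align*}
and we put $c:=c_1$. A \emph{minimizer} is an absolutely continuous future-directed causal curve whose action $\int L(\gamma,\dot\gamma)$ is least among curves with the same endpoints and parameter interval. We call it \emph{timelike} if its endpoints are chronologically related.

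For Borel probability measures $\mu,\nu$ on $M$, let $C^t(\mu,\nu)$ be the infimum of $\int c_t\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$, and let $C:=C^1$. A pair of functions $\varphi,\psi:M\to\Rbar:=\R\cup\{\pm\infty\}$ is a \emph{$c_t$-subsolution} if
\begin{align*}
\psi(y)\leq\varphi(x)+c_t(x,y)\quad\text{whenever } x\leq y.
\end{align*}
With the convention $\pm\infty\mp\infty:=-\infty$, this means that $\psi(y)-\varphi(x)\leq c_t(x,y)$ on all of $M\times M$. Kantorovich duality (\cite{AGS}, Theorem 6.1.1) states that
\begin{align}
C^t(\mu,\nu)=\sup\bigg\{\int_M\psi\,d\nu-\int_M\varphi\,d\mu\bigg\}, \label{dual}
\end{align}
where $(\varphi,\psi)$ runs over the $c_t$-subsolutions in $L^1(\mu)\times L^1(\nu)$. A maximizer is called an \emph{optimal pair} for $C^t(\mu,\nu)$.

Let $\pi$ be an optimal coupling for $C(\mu_0,\mu_1)<\infty$. A \emph{dynamical optimal coupling} associated with $\pi$ is a Borel probability measure $\Pi$ on the space of minimizers $\gamma:[0,1]\to M$ such that $(e_0,e_1)_\#\Pi=\pi$, where $e_t(\gamma):=\gamma(t)$. It defines the displacement interpolation $\mu_t:=(e_t)_\#\Pi$ and the couplings $\pi_{s,t}:=(e_s,e_t)_\#\Pi$. Our purpose is to give a short proof of the following theorem of Metsch.

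\begin{theorem}[\cite{Metsch}, Theorem 1.1]\label{main}
Let $\pi$ be an optimal coupling for $C(\mu_0,\mu_1)<\infty$ with $\pi(I^+)=1$, let $\Pi$ be an associated dynamical optimal coupling, and let $0<s<t<1$. If $C(\mu_0,\mu_1)$ admits an optimal pair $(\varphi,\psi)$, then $C^{t-s}(\mu_s,\mu_t)$ admits an optimal pair $(\Phi_s,\Psi_t)$ with $\Phi_s\in C^{1,1}_{loc}(U_s)$ and $\Psi_t\in C^{1,1}_{loc}(U_t)$, where $U_s,U_t\subseteq M$ are open and $\mu_s(U_s)=\mu_t(U_t)=1$.
\end{theorem}

As in \cite{Metsch}, the theorem is deduced from a version that needs no integrability.

\begin{definition}
Given a coupling $\pi$, a $c_t$-subsolution $(\varphi,\psi)$ is \emph{$(c_t,\pi)$-calibrated} if $\psi(y)-\varphi(x)=c_t(x,y)$ holds $\pi$-almost everywhere.
\end{definition}

\begin{theorem}[\cite{Metsch}, Theorem 1.3]\label{main2}
Let $\pi$, $\Pi$, $s$ and $t$ be as in Theorem \ref{main}. If there is a $(c,\pi)$-calibrated pair $(\varphi,\psi)$, then there is a $(c_{t-s},\pi_{s,t})$-calibrated pair $(\Phi_s,\Psi_t)$ with $\Phi_s\in C^{1,1}_{loc}(U_s)$ and $\Psi_t\in C^{1,1}_{loc}(U_t)$, where $U_s,U_t\subseteq M$ are open and $\mu_s(U_s)=\mu_t(U_t)=1$.
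\end{theorem}

Both the original proof and ours start from the forward and backward Lax--Oleinik evolutions
\begin{align*}
T_a\varphi(z):=\inf_{x\leq z}\big(\varphi(x)+c_a(x,z)\big),\qquad
\hat T_b\psi(z):=\sup_{y\geq z}\big(\psi(y)-c_b(z,y)\big).
\end{align*}
The proof in \cite{Metsch} adapts the Lasry--Lions type regularization of Bernard \cite{Bernard}, in three stages. The first shows that $T_a\varphi$ is semiconcave near interior points of timelike calibrated curves. This is done through local boundedness, differentiability along the curve and three successive localizations of the infimum. The second develops a regularity theory for the evolution of $C^1$ Lipschitz functions. The third uses the Hamiltonian flow and a uniform inverse function theorem to show that $\hat T_\ep T_{s+\ep}\varphi$ is $C^{1,1}$ near $\gamma(s)$, for a calibrated curve $\gamma$ and small $\ep=\ep(\gamma)$; these functions are then glued. The later paper \cite{Metsch2} treats the cost $-d^p$, $0<p<1$, and also proceeds by proving the regularity of $\hat T_\ep T_{s+\ep}\varphi$.

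The regularity of this particular function is more than the theorems require, and we do not reprove it. If $(\varphi,\psi)$ is a $c_{a+b}$-subsolution, then \emph{every} function $w$ with
\begin{align}
\hat T_b\psi\leq w\leq T_a\varphi \label{sandwich}
\end{align}
splits it into a $c_a$-subsolution $(\varphi,w)$ and a $c_b$-subsolution $(w,\psi)$, and calibration is preserved. Where the lower bound is semiconvex and the upper bound is semiconcave, $w$ can be chosen in $C^{1,1}_{loc}$. This is Ilmanen's insertion lemma \cite{Ilmanen}, which we prove in a few lines by taking a convex envelope. Splitting first at time $t$ and then at time $s$ produces $\Psi_t$ and $\Phi_s$, so the second and third stages are not needed. We also reduce the first stage to a single compactness argument. A point $x$ that competes in the infimum $T_a\varphi(z)$ almost saturates the triangle inequality for the action, and this forces $x$ to be close to the initial point of the calibrated curve.

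Several of these ideas have appeared before. Zavidovique \cite{Zavidovique} used Ilmanen's lemma to construct $C^{1,1}$ subsolutions in discrete weak KAM theory, for a finite and locally semiconcave cost. On metric measure spaces, Gigli and Mosconi \cite{GigliMosconi} regularized Kantorovich potentials by treating the two bounds in \eqref{sandwich} as obstacles. Our compactness argument ends with the fact that maximizing curves have no corners. So does the first stage in \cite{Metsch}, and similar reasoning is familiar from the study of Lorentzian Busemann functions \cite{GallowayHorta}. Apart from textbook causality theory, our only Lorentzian input is the local semiconvexity of $d$ on $I^+$ \cite{McCann}, which \cite{Metsch} also takes as known.

\medskip
Section \ref{sec:action} records elementary properties of $c_t$. Section \ref{sec:LO} proves the one-sided regularity of the two evolutions, and Section \ref{sec:insertion} proves the insertion lemma. Theorems \ref{main} and \ref{main2} are derived in Section \ref{sec:OT}. The appendix states the background facts that we use.

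\section{The minimal action}\label{sec:action}

The labels (G1)--(G3) refer to the facts listed in Subsection \ref{app:lorentz}. We denote by $d_h$ the distance function of $h$.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item If $x\leq z\leq y$, then $\frac12 d_h(x,y)\leq\rho(x,y)\leq\rho(x,z)+\rho(z,y)$.
\item The function $c_t$ is continuous on $J^+$ and locally semiconcave on $I^+$.
\item Let $\gamma:[0,t]\to M$ be a timelike minimizer and $0\leq r<r'\leq t$. Then $\gamma_{|[r,r']}$ is a timelike minimizer, and
\begin{align}
c_{r'-r}(\gamma(r),\gamma(r'))=\frac{r'-r}{t}\,c_t(\gamma(0),\gamma(t)). \label{linear}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
A causal curve $\gamma$ from $x$ to $y$, of Lorentzian length $\ell_g(\gamma)$, satisfies
\begin{align}
\int\sqrt{L(\gamma,\dot\gamma)}=\tau(y)-\tau(x)-\ell_g(\gamma)\geq\rho(x,y), \label{sqrtL}
\end{align}
with equality exactly when $\gamma$ is maximizing. By \eqref{growth} we have $\sqrt{L(x,v)}\geq\frac12|v|_h$, and integration along a maximizing geodesic gives the first inequality in (i). The second is the reverse triangle inequality for $d$.

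By (G1) and (G3), $\rho\geq0$ is continuous on $J^+$ and locally semiconcave on $I^+$. Lemma \ref{product} now gives (ii).

By \eqref{sqrtL} and the Cauchy--Schwarz inequality, a causal curve from $x$ to $y$ defined on $[0,t]$ has action at least $c_t(x,y)$. Equality holds exactly when the curve is maximizing and $L$ is a.e.\ constant along it. A suitably parametrized maximizing geodesic has both properties, so they characterize minimizers. They pass to subintervals, and \eqref{linear} follows. Finally, a timelike minimizer is a reparametrized timelike geodesic by (G2). Since $\gamma(r)\neq\gamma(r')$ by \eqref{linear}, we get $\gamma(r)\ll\gamma(r')$.
\end{proof}

\begin{definition}
Fix $a,b>0$. The \emph{excess} of three points $x\leq z\leq y$ is
\[
E(x,z,y):=c_a(x,z)+c_b(z,y)-c_{a+b}(x,y).
\]
\end{definition}

Expanding the squares gives the identity
\begin{align}
(a+b)\,E(x,z,y)={}&\frac{\big(b\rho(x,z)-a\rho(z,y)\big)^2}{ab}\nonumber\\
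&+\Big[\big(\rho(x,z)+\rho(z,y)\big)^2-\rho(x,y)^2\Big]. \label{excess}
\end{align}
Both terms on the right are nonnegative by Lemma \ref{basic}(i). In particular, $E\geq0$.

\section{Lax--Oleinik evolution near a calibrated curve}\label{sec:LO}

\begin{definition}
A pair $(\varphi,\psi)$ \emph{calibrates} a minimizer $\gamma:[r,r']\to M$ if
\[
\psi(\gamma(r'))-\varphi(\gamma(r))=c_{r'-r}(\gamma(r),\gamma(r')).
\]
Both terms on the left are then finite.
\end{definition}

The next theorem corresponds to Theorem 3.6 of \cite{Metsch} at a fixed time. No regularity of $\varphi$ or $\psi$ is assumed.

\begin{theorem}\label{semiconcave}
Let $a,b>0$, and let $(\varphi,\psi)$ be a $c_{a+b}$-subsolution that calibrates a timelike minimizer $\gamma:[0,a+b]\to M$. Then, on a neighbourhood of $\gamma(a)$, the functions $T_a\varphi$ and $-\hat T_b\psi$ are finite and locally semiconcave.
\end{theorem}

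For the rest of this section we put $x_0:=\gamma(0)$, $z_0:=\gamma(a)$ and $y_0:=\gamma(a+b)$. By Lemma \ref{basic}(iii), we have $x_0\ll z_0\ll y_0$ and $E(x_0,z_0,y_0)=0$. The proof rests on the following lemma, which does not involve $\varphi$ or $\psi$.

\begin{lemma}\label{stability}
If $x_k\leq z_k\leq y_0$, $z_k\to z_0$ and $E(x_k,z_k,y_0)\to0$, then $x_k\to x_0$.
\end{lemma}

\begin{proof}
The first term in \eqref{excess} tends to zero, so $\rho(x_k,z_k)\to\frac ab\rho(z_0,y_0)$. Since $\rho\geq\frac12d_h$ and $h$ is complete, the sequence $(x_k)$ is relatively compact. By (G1), each of its cluster points $x$ satisfies $x\leq z_0$ and $E(x,z_0,y_0)=0$. The point $x_0$ has these two properties as well, so it suffices to show that they determine $x$. By \eqref{excess}, they imply
\begin{align}
d(x,z_0)+d(z_0,y_0)=d(x,y_0)\quad\text{and}\quad\rho(x,z_0)=\tfrac ab\,\rho(z_0,y_0). \label{two}
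\end{align}
Fix a maximizing geodesic from $z_0$ to $y_0$, and let $\sigma$ be its maximal extension, with $\sigma(0)=z_0$. Precede the fixed geodesic by a maximizing geodesic from $x$ to $z_0$. The resulting curve is maximizing by the first equation in \eqref{two}, so by (G2) it is a reparametrized segment of $\sigma$. Hence $x=\sigma(-r)$ for some $r\geq0$, and $\sigma_{|[-r,0]}$ is maximizing. By \eqref{sqrtL}, the second equation in \eqref{two} now reads
\[
\int_{-r}^0\sqrt{L(\sigma,\dot\sigma)}=\tfrac ab\,\rho(z_0,y_0).
\]
The integrand is positive, so this determines $r$, and therefore $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{semiconcave}]
By Lemma \ref{basic}(ii), there are open coordinate balls $N\ni x_0$ and $V\ni z_0$, with $N\times V\subseteq I^+$ and $V\times\{y_0\}\subseteq I^+$, and a constant $K$ such that $z\mapsto c_a(x,z)-K|z|^2$ is concave on $V$ for every $x\in N$.

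Let $z\in V$ and $x\leq z$. The subsolution inequality $\varphi(x)\geq\psi(y_0)-c_{a+b}(x,y_0)$ can be rewritten as
\begin{align}
\varphi(x)+c_a(x,z)\geq\psi(y_0)-c_b(z,y_0)+E(x,z,y_0), \label{key}
\end{align}
and equality holds for $x=x_0$ because $\gamma$ is calibrated. It follows that $T_a\varphi(z)$ is finite, and that the infimum defining it can be restricted to those $x\leq z$ for which
\[
E(x,z,y_0)\leq E(x_0,z,y_0).
\]
The right-hand side tends to $0$ as $z\to z_0$. By Lemma \ref{stability}, we can therefore shrink the ball $V$ so that, for every $z\in V$, all these points $x$ lie in $N$. Then
\[
T_a\varphi(z)-K|z|^2=\inf_{x\in N}\big(\varphi(x)+c_a(x,z)-K|z|^2\big),\qquad z\in V,
\]
is a real-valued infimum of concave functions, and so it is concave.

For $\hat T_b\psi$, reverse the time orientation and replace $\tau$ by $-\tau$. This exchanges the two arguments of $c_t$, and $(-\psi,-\varphi)$ becomes a subsolution that calibrates the reversed curve. The forward evolution of $-\psi$ over time $b$ is now $-\hat T_b\psi$, so the first part applies with $a$ and $b$ exchanged.
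\end{proof}

\section{Insertion of $C^{1,1}_{loc}$ functions}\label{sec:insertion}

The following lemma is due to Ilmanen \cite{Ilmanen}. Detailed proofs and extensions appear in \cite{Bernard2,FathiZavidovique,Krystof}. The proof below combines the partition of unity of \cite{Bernard2} with the known fact that convex envelopes preserve semiconcavity (cf.\ \cite{KirchheimKristensen,ALM}).

\begin{lemma}\label{insertion}
Let $U\subseteq M$ be open, and let $u^-\leq u^+$ be real functions on $U$ such that $u^+$ and $-u^-$ are locally semiconcave. Then $u^-\leq w\leq u^+$ for some $w\in C^{1,1}_{loc}(U)$.
\end{lemma}

\begin{proof}
Consider first functions $u^-\leq u^+$ on $\R^n$ such that $u^-+q$ is convex and $u^+-q$ is concave, where $q(x):=K|x|^2$. Let $W$ be the largest convex function below $G:=u^++q$. Then $u^-+q\leq W\leq G$, so $w:=W-q$ is continuous and lies between $u^-$ and $u^+$. Since $G-2q$ is concave, we have for all $x,\xi\in\R^n$
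\[
\frac{W(x+\xi)+W(x-\xi)}2-2K|\xi|^2\leq\frac{G(x+\xi)+G(x-\xi)}2-2K|\xi|^2\leq G(x).
\]
The left-hand side is a convex function of $x$, so it is at most $W(x)$. Together with the convexity of $W$, this gives
\[
|w(x+\xi)+w(x-\xi)-2w(x)|\leq2K|\xi|^2 .
\]
The mollifications of $w$ satisfy the same bound, so their Hessians have norm at most $2K$. Hence $w\in C^{1,1}(\R^n)$.

In the general case, take a locally finite smooth partition of unity $(\chi_i)$ on $U$ such that each $\chi_i$ has compact support in a chart. Read $\chi_iu^+$ and $-\chi_iu^-$ in this chart and extend them by zero to $\R^n$. They are locally semiconcave by Lemma \ref{product} and have compact support, so they are semiconcave. The first step yields $w_i\in C^{1,1}(\R^n)$ with $\chi_iu^-\leq w_i\leq\chi_iu^+$. In particular, $w_i$ vanishes outside the support of $\chi_i$ and can be regarded as a function on $U$. Put $w:=\sum_iw_i$.
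\end{proof}

\section{Application to optimal transport}\label{sec:OT}

The two preceding sections allow us to split a subsolution at an intermediate time.

\begin{proposition}\label{split}
Let $a,b>0$, and let $(\varphi,\psi)$ be a $c_{a+b}$-subsolution. There are an open set $U\subseteq M$ and a function $w:M\to\Rbar$, of class $C^{1,1}_{loc}$ on $U$, with the following properties.
\begin{enumerate}[(i)]
\item $(\varphi,w)$ is a $c_a$-subsolution and $(w,\psi)$ is a $c_b$-subsolution.
\item If $(\varphi,\psi)$ calibrates a timelike minimizer $\gamma:[0,a+b]\to M$, then $\gamma(a)\in U$, the pair $(\varphi,w)$ calibrates $\gamma_{|[0,a]}$, and $(w,\psi)$ calibrates $\gamma_{|[a,a+b]}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $E\geq0$, we have $\psi(y)-c_b(z,y)\leq\varphi(x)+c_a(x,z)$ whenever $x\leq z\leq y$. Thus $\hat T_b\psi\leq T_a\varphi$ on $M$. Let $U$ be the largest open set on which $T_a\varphi$ and $-\hat T_b\psi$ are finite and locally semiconcave. On $U$, let $w$ be a function inserted between $\hat T_b\psi$ and $T_a\varphi$ by Lemma \ref{insertion}. Outside $U$, put $w:=T_a\varphi$. Then \eqref{sandwich} holds on all of $M$, which is a restatement of (i).

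Let $\gamma$ be as in (ii), and denote its points at times $0$, $a$, $a+b$ by $x_0$, $z_0$, $y_0$. Theorem \ref{semiconcave} gives $z_0\in U$. Moreover,
\begin{align}
\psi(y_0)-c_b(z_0,y_0)\leq\hat T_b\psi(z_0)\leq w(z_0)\leq T_a\varphi(z_0)\leq\varphi(x_0)+c_a(x_0,z_0). \label{chain}
\end{align}
The outer terms agree, because $\gamma$ is calibrated and $E(x_0,z_0,y_0)=0$. So equality holds throughout, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
By assumption, $\Pi$ is concentrated on a Borel set $A$ of timelike minimizers calibrated by $(\varphi,\psi)$. Their restrictions are timelike minimizers by Lemma \ref{basic}(iii).

Apply Proposition \ref{split} to $(\varphi,\psi)$ with $(a,b)=(t,1-t)$, and call the resulting set and function $U_t$ and $\Psi_t$. Then $(\varphi,\Psi_t)$ is a $c_t$-subsolution that calibrates $\gamma_{|[0,t]}$ for every $\gamma\in A$.

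Now apply the proposition to $(\varphi,\Psi_t)$ with $(a,b)=(s,t-s)$, and call the resulting set and function $U_s$ and $\Phi_s$. Then $(\Phi_s,\Psi_t)$ is a $c_{t-s}$-subsolution that calibrates $\gamma_{|[s,t]}$ for every $\gamma\in A$. Hence it is $(c_{t-s},\pi_{s,t})$-calibrated. Finally, $\gamma(s)\in U_s$ and $\gamma(t)\in U_t$ for every $\gamma\in A$, so $\mu_s(U_s)=\mu_t(U_t)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The nonnegative function $c(x,y)-(\psi(y)-\varphi(x))$ has $\pi$-integral zero by \eqref{dual}, so $(\varphi,\psi)$ is $(c,\pi)$-calibrated. Let $A$, $\Phi_s$ and $\Psi_t$ be as in the preceding proof. For $\gamma\in A$, the pairs $(\varphi,\Phi_s)$ and $(\varphi,\Psi_t)$ calibrate $\gamma_{|[0,s]}$ and $\gamma_{|[0,t]}$. By \eqref{linear}, this means that
\begin{align*}
\Phi_s(\gamma(s))&=\varphi(\gamma(0))+s\,c(\gamma(0),\gamma(1)),\\
\Psi_t(\gamma(t))&=\varphi(\gamma(0))+t\,c(\gamma(0),\gamma(1)).
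\end{align*}
The right-hand sides are $\Pi$-integrable, and $\Phi_s$, $\Psi_t$ are continuous on open sets of full measure. Hence $\Phi_s\in L^1(\mu_s)$ and $\Psi_t\in L^1(\mu_t)$. Calibration then gives
\[
\int_M\Psi_t\,d\mu_t-\int_M\Phi_s\,d\mu_s=\int_{M\times M}c_{t-s}\,d\pi_{s,t}\geq C^{t-s}(\mu_s,\mu_t).
\]
The reverse inequality holds by \eqref{dual}, so the pair is optimal.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item Equality in \eqref{chain} shows that $\Phi_s(\gamma(s))=T_s\varphi(\gamma(s))$ and $\Psi_t(\gamma(t))=\hat T_{1-t}\psi(\gamma(t))$ for $\gamma\in A$. This is the additional property recorded in Section 5 of \cite{Metsch}.
\item Taking $x=y$ in the subsolution inequalities gives $\psi\leq\Psi_t\leq\Phi_s\leq\varphi$. Thus the new pair is real-valued whenever the given pair is. If Borel functions are preferred, one can instead set $\Phi_s:=+\infty$ outside $U_s$ and $\Psi_t:=-\infty$ outside $U_t$, as is done in \cite{Metsch}. This does not affect the conclusions of the theorems.
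\end{enumerate}
\end{remark}

\section{Appendix}

\subsection{Semiconcave functions}

A real function $f$ on an open convex subset of $\R^n$ is \emph{semiconcave} if $f-K|\cdot|^2$ is concave for some $K\geq0$. Equivalently, $f$ is continuous and
\[
\Delta_\xi f(x):=f(x+\xi)+f(x-\xi)-2f(x)\leq2K|\xi|^2
\]
wherever the left-hand side is defined. A function on a manifold is \emph{locally semiconcave} if it is semiconcave on some coordinate ball around each point, and $f$ is \emph{locally semiconvex} if $-f$ is locally semiconcave. These notions do not depend on the charts, and such functions are locally Lipschitz (\cite{FathiFigalli}, Appendix A). Since concavity is a local property, a locally semiconcave function on $\R^n$ with compact support is semiconcave.

\begin{lemma}\label{product}
Let $f_1\geq0$ and $f_2$ be locally semiconcave. If $f_2\geq0$, or if $f_1$ is smooth, then $f_1f_2$ is locally semiconcave.
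\end{lemma}

\begin{proof}
On a small coordinate ball both functions are bounded, Lipschitz and semiconcave, and
\[
\Delta_\xi(f_1f_2)=f_1\,\Delta_\xi f_2+f_2\,\Delta_\xi f_1+\sum_\pm\big(f_1(\cdot\pm\xi)-f_1\big)\big(f_2(\cdot\pm\xi)-f_2\big).
\]
Under either assumption, each term on the right is bounded above by a constant times $|\xi|^2$.
\end{proof}

\subsection{Facts from Lorentzian geometry}\label{app:lorentz}

The length of an absolutely continuous future-directed causal curve is $\ell_g(\gamma):=\int|\dot\gamma|_g$. For $x\leq y$, the number $d(x,y)$ is the supremum of the lengths of such curves from $x$ to $y$, and a curve attaining it is called \emph{maximizing}. The following holds in every globally hyperbolic spacetime.

\begin{enumerate}
\item[(G1)] The set $I^+$ is open and $J^+$ is closed. The function $d$ is finite and continuous, and $d(x,y)\geq d(x,z)+d(z,y)$ for $x\leq z\leq y$. Any two points $x\leq y$ are joined by a maximizing geodesic, which is constant if $x=y$ (\cite{ONeill}, Chapter 14).
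\item[(G2)] Every maximizing curve is, up to parametrization, an unbroken geodesic (\cite{Minguzzi}, Section 2).
\item[(G3)] The function $d$ is locally semiconvex on $I^+$ (\cite{McCann}, Proposition 3.4 and Theorem 3.6).
\end{enumerate}

\end{document}
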